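# Chromatic Correlation Clustering within 1.37 + ε in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic correlation clustering asks for a partition of an edge-colored graph into groups that are as close as possible to monochromatic cliques. Bonchi, Gionis, Gullo and Ukkonen introduced the problem and gave a near-linear-time algorithm whose approximation ratio grows with the maximum degree. The best ratios reported since are 3 in linear time and $18/11+\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$. We improve both with a $(1.37+\varepsilon)$-approximation that runs in expected linear time for every fixed $\varepsilon$. The algorithm finds a near-optimal solution of the chromatic cluster LP by local probes, and rounds it at a loss of a factor 1.37. The analysis is not computer-assisted.

**Keywords:** Correlation clustering, edge-colored graphs, approximation algorithms.

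## 1. INTRODUCTION

In many networks an edge records what kind of relation holds between two objects, such as the type of a protein interaction or the topic of a collaboration. Viewing these kinds as colors, one looks for dense groups in which a single color prevails. Bonchi et al. [6] formalized this task as CHROMATIC-CORRELATION-CLUSTERING. On a graph with $n$ vertices and $m$ edges, their Chromatic Balls algorithm takes $\mathcal O(m\log n)$ time. Their main theorem bounds its ratio by $6(1+t_{\max})\le 6(2D_{\max}-1)$, where $t_{\max}$ is the largest number of bad triplets on a pair and $D_{\max}$ is the maximum degree.

Later work has traded speed for quality. To our knowledge, the best ratio in near-linear time is 3 [13]. The best in polynomial time is $18/11+\varepsilon\approx1.64$ [14], which requires a linear program of size $n^{\mathrm{poly}(1/\varepsilon)}$.

**Contributions.**

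- We give a rounding algorithm, Sampled Balls, that loses a factor of at most 1.37 against any solution of the chromatic cluster LP (Theorem 1).
- We compute a sparse solution of this LP, of expected cost at most $(1+\varepsilon)\mathrm{OPT}$, in expected linear time (Proposition 1).
- Together these give a randomized $(1.37+\varepsilon)$-approximation in expected time $2^{\mathrm{poly}(1/\varepsilon)}(n+m)$, for any degrees and any number of colors (Theorem 2).

Section 2 defines the problem and its relaxation. Section 3 treats the rounding and Section 4 the LP. Section 5 reviews earlier work and the ideas we take from it.

## 2. PROBLEM DEFINITION

The input is a graph $G=(V,E)$, given by adjacency lists, with a coloring $\ell:E\to L$. Pairs are unordered. Arithmetic operations and random draws take unit time. We write $x_+=\max(x,0)$ and $[x]=\min(1,x_+)$.

**Problem 1 (CHROMATIC-CORRELATION-CLUSTERING [6]).** *Partition $V$ into clusters and give each cluster a color. An edge costs 1 unless it lies inside a cluster of its own color. A non-edge costs 1 if it lies inside a cluster. Minimize the total cost.*

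Let OPT be the minimum. A *fractional clustering* gives weights $z_{S,l}\ge0$ to colored sets $(S,l)$, so that the sets containing any given vertex have total weight 1. For a pair $e$, put
$$y_e=\sum_{S\supseteq e}\sum_l z_{S,l},\qquad s_e=\sum_{S\supseteq e}z_{S,\ell(e)},$$
with $s_e=0$ for a non-edge. The *chromatic cluster LP* [1, 14] minimizes
$$\mathrm{cost}(z)=\sum_{e\in E}(1-s_e)+\sum_{e\notin E}y_e .$$
We store $z$ as a list of weighted colored sets. Its *size* is the sum of $|S|^2$ over the list.

Let $a,b,c$ be the three pairs of a vertex triple. The constraint at the common vertex of $a$ and $b$ gives
$$y_a+y_b-1\le y_c,\qquad s_a+s_b\le1\ \text{ if $a,b$ are edges of different colors.}\tag{1}$$

## 3. THE Sampled Balls ALGORITHM

The algorithm first samples sets of $z$ for a limited time and then clusters the remaining vertices around pivots. This two-phase design is due to Azizeddin and Kipouridis [4] in the uncolored case.

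Fix
$$\alpha=1.37,\qquad \lambda=\ln\frac{2}{2-\alpha}=1.15518\ldots,\qquad h(x)=\frac{x-0.31}{0.38}.$$
Note that $h(1-x)=1-h(x)$. Call an edge *tight* if $s_e\ge0.69$. For every pair put $f_e=[h(s_e)]$ and $p_e=\frac23w_e$, where
$$w_e=\begin{cases}[h(y_e)-f_e]&\text{for a non-tight edge,}\\ 1&\text{for a non-edge with }y_e\ge0.22,\\ 0&\text{otherwise.}\end{cases}$$
Let $r(0)=1$, let $r(s)=1-[h(s)]/s$ for $0<s\le\frac12$, and let $r(1-s)=r(s)$. This function is nondecreasing in $|s-\frac12|$.

**Algorithm 1: Sampled Balls**

1. Take $\mathrm{Poisson}(\lambda z_{S,l})$ copies of each $(S,l)$, independently, and shuffle all copies. For each copy in turn, make the uncovered vertices of $S$ a cluster of color $l$.
2. While uncovered vertices remain:
   1. Pick an uncovered pivot $u$ uniformly. Draw $(S,l)$ with $u\in S$ with probability $z_{S,l}$, and draw $\Theta$ uniformly from $[0,1)$.
   2. Consider each edge $e=uv$ with $v$ uncovered. If $\Theta<r(s_e)$, make $v$ a *member* exactly when $s_e>\frac12$. Otherwise make $v$ a member exactly when the sample *agrees* with $e$, meaning that $v\in S$ and $l=\ell(e)$.
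   3. Make each other uncovered $v\ne u$ a *guest*, independently with probability $p_{uv}$.
   4. Form a cluster from $u$, the members and the guests. Give it the color of the edges from $u$ to the members, or any color if there are no members.

Lemma 1 shows that this color is well defined. Guests may be joined to the pivot by a wrong color or by no edge at all. They are admitted to save their edges to the members.

**Computational complexity.** Step 1 touches $\lambda n$ vertices in expectation. A vertex $v$ with $y_{uv}=0$ never joins the pivot $u$. So $u$ needs only its adjacency list and the listed sets that contain it. The expected time is $\mathcal O(n+m+\mathrm{size}(z))$.

### 3.1 Theoretical analysis

We give each pair a budget for Step 2. We then show, triple by triple, that the budgets cover the cost of that step.

For a pair $e$ containing the pivot, let $Z_e$ indicate that its other end is a member. Let $Y_e$ indicate that this end is a member or a guest. By construction,
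$$\mathrm E Z_e=f_e,\qquad \mathrm E Y_e=F_e:=f_e+p_e(1-f_e),$$
whichever end is the pivot. Put $\tau_e=(y_e-s_e)/0.38$.

For a triple with pairs $a,b,c$ and the pivot at $a\cap b$, write
$$\gamma=\Pr[Z_a=Z_b=1],\qquad U=\Pr[Z_a+Z_b\ge1],\qquad \sigma=f_a+f_b=U+\gamma .$$

**Lemma 1.** *If $a,b$ are edges of different colors, then $\gamma=0$. Suppose instead that they have the same color and $s_a\ge s_b$. Let $t$ be the probability that the sample agrees with both, and let $\Delta=s_a+s_b-1\le t$.*

1. *If $\Delta\ge0$, then $1-U\le t-\Delta$.*
2. *If $\Delta\le0$, then $\gamma=qt$ and $U\ge q(s_a+s_b-t)$, where $q=1-r(s_b)$.*
3. *If $c$ has that color too, then $\Pr[Z_a\ne Z_b]\le(1-s_c)/0.38$.*
4. *If it does not, then $t\le0.38\tau_c$. If moreover neither $a$ nor $b$ is tight and $\gamma>\tau_cU$, then $s_b>0.31$ and $s_a+s_b<0.38+t$.*

*Proof.* The sample cannot agree with two colors. If the colors differ and $\Theta$ forces one end in, then by (1) it forces the other out. This proves the first claim.

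If $\Delta\ge0$, then $Z_a=0$ implies $\Theta\ge r(s_a)\ge r(s_b)$, so both ends follow the sample. The sample agrees with neither with probability $t-\Delta$, which gives item 1.

If $\Delta\le0$, then $Z_b=1$ requires $\Theta\ge r(s_b)\ge r(s_a)$. On that event both ends follow the sample, which gives item 2.

The event $Z_b>Z_a$ also requires both ends to follow the sample. Hence
$$\Pr[Z_a\ne Z_b]\le f_a-f_b+2(s_b-t)\le(s_a-t)/0.38 .$$
Item 3 follows because $s_a-t\le1-s_c$.

In item 4, the sets counted by $t$ contain $c$ but do not count toward $s_c$, so $t\le0.38\tau_c$. Suppose $\gamma>\tau_cU$. Then $\tau_c<1$ and $t<0.38$. If $\Delta\ge0$, item 1 with $N=1-U$ gives
$$\gamma=\frac{\Delta}{0.38}+N\le\frac{t-N}{0.38}+N\le\frac{tU}{0.38},$$
a contradiction. So item 2 applies, and it forces $q>0$ and $s_a+s_b-t<0.38$. ∎

**Deriving the budgets.** For $y\in[0,1]$ let
$$\zeta=2-y,\qquad R=e^{\lambda\zeta},\qquad \psi=\frac{R-1}{\zeta}=\int_0^\lambda e^{t\zeta}\,dt,\qquad Q(y)=\alpha R-\psi .$$
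The budget $B_e$ of a non-edge is $y_eQ(y_e)$. The budget of an edge is $B(s_e,y_e)$, where
$$B(s,y)=1+(\alpha-1)R-sQ(y).$$

The sets meeting a pair have total weight $\zeta$, so both ends survive Step 1 with probability $1/R$. Otherwise the first set to meet the pair decides it. Its conditional expected cost $c_e$ is then $1-s_e/\zeta$ for an edge and $y_e/\zeta$ for a non-edge. Substitution gives
$$\Big(1-\frac1R\Big)c_e+\frac{B_e}{R}=\begin{cases}\alpha(1-s_e)&e\in E,\\ \alpha y_e&e\notin E.\end{cases}\tag{2}$$

**Lemma 2.** *Let $y\in[0,1]$ and $H=h(y)$.*

1. *$Q(y)\ge2.17$, and $Q(y)\ge3.51$ if $y\le0.69$.*
2. *$yQ(y)\ge6.87y$ if $y\le0.22$, and $yQ(y)\ge1.5+0.84(y-0.22)$ if $y\ge0.22$.*
3. *$B(0.31,y)\ge\max\{1.5,\ 1.708-0.12H\}$.*
4. *$B(y,y)$ is nonnegative and is at least each of the five lines in the table below, where $x=1-y$.*

*Proof.* Primes on $\psi$ denote derivatives in $\zeta$. We have $\psi'\le\lambda^2R/2$, so $Q$ decreases in $y$. Item 1 follows from $Q(1)=2.174\ldots$ and $Q(0.69)=3.518\ldots$.

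The second derivative of $yQ(y)$ is at most $(-2\alpha\lambda+\lambda^2+\alpha\lambda^2)R<0$. Its values at $0$, $0.22$ and $1$ are $0$, $1.513\ldots$ and $2.174\ldots$. Concavity gives item 2.

Next, $B(0.31,y)=1+0.31\psi-0.0547R$. By Jensen's inequality, $\psi''\ge\frac{\lambda^3}{3}e^{3\lambda\zeta/4}\ge0.21\lambda^2R$, so this function is convex. At $y=1$ its value is $1.5004\ldots$ and its slope is $-0.26\ldots$. At $y=0.69$ its value is $1.5896\ldots$ and its slope in $H$ is $-0.1196\ldots$. These two tangents give item 3.

Finally, let $D(x)=B(1-x,1-x)=\frac{2x}{\zeta}+(\alpha x-\frac{2x}{\zeta})R$, where $\zeta=1+x$. Using $R\ge3.17$ and $\alpha x-2x/\zeta\ge-0.06$, we get
$$D''\ge R\Big(\frac{8}{3\zeta^3}-\frac{4\lambda}{\zeta^2}+2\alpha\lambda-0.06\lambda^2\Big)\ge3.5,$$
since the bracket is smallest at $\zeta=1$. Also $D(0)=D'(0)=0$, so $D\ge0$. Direct evaluation gives the following values.

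| line | $x_0$ | $D(x_0)$ | line at $x_0$ | $D'(x_0)$ | slope in $x$ |
|---|---|---|---|---|---|
| $\frac32-\frac32H$ | 0.52 | 0.8474 | 0.8289 | 3.974 | 3.947 |
| $1-\frac34H$ | 0.32 | 0.2714 | 0.2697 | 1.922 | 1.974 |
| $\frac{83}{60}-\frac54H$ | 0.46 | 0.6305 | 0.6268 | 3.270 | 3.289 |
| $1.62-\frac{23}{12}H$ | 0.60 | 1.2071 | 1.1661 | 5.047 | 5.044 |
| $\frac38\cdot\frac{x}{0.38}-0.104$ | 0.19 | 0.0859 | 0.0835 | 0.975 | 0.987 |

In each row the gap exceeds $0.0015$ and the slopes differ by less than $0.06$. So $D$ exceeds the line everywhere by at least $0.0015-0.06^2/7>0$. ∎

**Definition 1.** For an edge, with the subscript omitted, let
$$O=B-1+\tfrac34f,\qquad I=B-\tfrac32(1-f),\qquad M(p')=(1-p')O+p'I,$$
$$J=M(\tfrac23),\qquad M=\min(O,J),\qquad X(\rho)=(1-\rho)M+\rho(I-1)+\tfrac12w(1+\rho).$$
Also let $d=(-h(s))_+$, $g=(h(s)-1)_+$ and $\nu=(-O)_+$.

Note that $O-I=\frac12-\frac34f$, and that $M(p')\ge M$ for $0\le p'\le\frac23$. By (1), if $a$ is tight and $c$ is an adjacent edge of another color, then $f_c=0$ and $d_c\ge g_a$.

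**Lemma 3.** *A non-tight edge satisfies the following.*

- *(a) $I\ge0$, $J\ge0.05$ and $M\ge p/4+0.82d$.*
- *(b) $w\le\tau$ and $I+w\ge\min(1,\tau)$. Moreover $X(\rho)\ge0$ for $0\le\rho\le\min(1,\tau)$.*
- *(c) Let $s\le0.31$ and $\rho\in[0,1]$. If $y\ge0.69$, then $X(\rho)\ge0.82d$. Otherwise $\tau\le w+d$ and $X(\rho)\ge\frac43d-\frac76(\rho-w)_+$.*
- *(d) If $H=h(y)\ge0$, then $\frac74p-O\le\frac76(H-\frac12)$. When $H\le\frac12$, the right side can be lowered by $0.03$.*

*A tight edge satisfies the following.*

- *(e) $I=B\ge\max\{0,\ \frac14-\frac34g,\ \frac38\cdot\frac{1-s}{0.38}-0.104\}$. Hence $\nu\le\min(\frac14,\frac34g)$.*

*Proof.* First let $s\le0.31$. Then $f=0$ and $M=I+\frac16$. Lemma 2 gives $I\ge0.82d$, and $I\ge0.088+\frac43d$ if $y<0.69$. Moreover
$$X(\rho)=I+\tfrac16+\tfrac w2-\rho\big(\tfrac76-\tfrac w2\big).$$
If $y\ge0.69$, then $w=1$ and $X\ge I$. Otherwise $w=(\tau-d)_+$ and $X(w)=I+(1-w)(\frac16-\frac w2)\ge I-\frac1{18}$. This proves (a)–(c) in this range. Raising $s$ to $0.31$ keeps $p$ and lowers $O$, so (d) reduces to the range treated next.

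Now fix $y>0.31$ and let $s$ vary over $[0.31,y]$. Write $\phi=h(s)=H-\tau$, and use $\phi$ in place of $f$ in $O$, $I$ and $J$. This changes nothing for non-tight edges, and it makes the three quantities affine in $s$. A lower bound that is convex in $s$ then needs checking only at the two ends. There Lemma 2 gives
$$\begin{aligned}\tau=H:&\quad I\ge\max\{0,\ 0.208-0.12H\},\\ \tau=0:&\quad I\ge\max\{0,\ \tfrac34H-\tfrac12,\ \tfrac14H-\tfrac7{60},\ 0.12-\tfrac5{12}H\}.\end{aligned}\tag{3}$$

(a) From (3) we get $I\ge0$, $J\ge0.05$ and $O\ge\tau/(2H)\ge\tau/4$. We also get $J\ge\tau/6$ if $H\le1$, and $J\ge\frac16$ if $H\ge1$. This suffices, because $p/4=\min(1,\tau)/6$.

(b) Here $w=\min(1,\tau)$, so the first two claims hold. Since $X(0)\ge0$, it remains to check $X(w)\ge0$. For $\tau\ge1$ this says $I\ge0$. For $\tau<1$ it amounts to
$$I\ge(1-\tau)\big(\tfrac34H-\tfrac12-\tfrac\tau4\big)\quad\text{and}\quad I\ge(1-\tau)\big(\tfrac14H-\tfrac16+\tfrac\tau4\big).$$
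The first right side is convex in $\tau$, and (3) covers both ends. Adding $(\tau-0.44)^2/4$ makes the second affine. Its value at $\tau=0$ is then below $\frac14H-\frac7{60}$. Its value at $\tau=H$ is at most $-\frac14H^2+0.447H-0.118$. This is below $0.208-0.12H$, because $0.567^2<0.326$.

(d) For $H\le1$,
$$\tfrac74p-O=\tfrac76\big(H-\tfrac12\big)+\tfrac1{12}-\big(I+\tfrac5{12}\phi\big).$$
By (3) the last bracket is at least $0.088$, and at least $0.12$ if $H\le\frac12$. For $H\ge1$ use $\frac74p\le\frac7{12}(1+\tau)$. At the two ends, $\frac7{12}(1+\tau)-O$ is at most $\frac7{12}$ and $\frac7{12}(1+H)-0.708+0.12H$. Both are at most $\frac76(H-\frac12)$.

(e) Write the second bound as $1-\frac34h(s)$. All three bounds are affine in $s$. They hold at $s=y$ by Lemma 2, and they are at most $1.5$ at $s=0.31$. ∎

**Deriving the bound on a triple.** In an iteration of Step 2, the *surplus* of an uncovered pair is its budget minus its cost if the new cluster meets the pair, and 0 otherwise. For a triple, let $P_c$ be the expected surplus of $c$ when the pivot is $a\cap b$. Let $\xi_e=(Z_e+Y_e)/2$, so that a member counts 1 and a guest counts $\frac12$.

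**Lemma 4.** *For every triple, the sum of $P_c-\frac32\mathrm{Cov}(\xi_a,\xi_b)$ over its three pivots is nonnegative.*

*Proof.* Since $F_e\ge f_e$, we have $\frac32\mathrm E\xi_a\,\mathrm E\xi_b\ge\frac34(f_aF_b+f_bF_a)$. After regrouping, the sum is at least $T=T_a+T_b+T_c$, where
$$T_c=P_c+\tfrac34f_c(F_a+F_b)-\tfrac32\mathrm E[\xi_a\xi_b].$$
In turn, $T_c$ is at least the expectation of the value below. Here $\chi=1$ if an end of $c$ is a member whose edge to the pivot has the color of $c$, and $\chi=0$ otherwise.

| ends of $c$ in the cluster | $c$ an edge | $c$ a non-edge |
|---|---|---|
| none | $0$ | $0$ |
| exactly one | $O_c$ | $B_c$ |
| two members | $I_c-1+\chi$ | $B_c-5/2$ |
| a member and a guest | $I_c-1/4+\chi$ | $B_c-7/4$ |
| two guests | $I_c+1/8$ | $B_c-11/8$ |

We use two consequences throughout. For an edge $c$, the event $Z_a=1,Z_b=0$ has conditional value $M_c(p_b)+p_b(\chi-\frac14)$. For a non-tight edge $c$, all outcomes with $Z_a=Z_b=0$ have nonnegative value.

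***Case 1: three edges of one color.*** If none or all of them are tight, every value that occurs is nonnegative.

Suppose exactly $a$ and $b$ are tight, and put $x_e=(1-s_e)/0.38$. Then $T\ge B_a+B_b-(1-f_c)/2$. From $s_c\ge s_a+s_b-1$ we get $1-f_c\le x_a+x_b-0.8$. For $e=a,b$, Lemma 3(e) gives
$$B_e\ge\max\{\tfrac38x_e-0.104,\ \tfrac34x_e-0.362\}\ge\tfrac12x_e-0.2 .$$
So $T\ge0$.

Suppose only $c$ is tight, and let $\kappa=\Pr[Z_a\ne Z_b]$. Lemmas 1(3) and 3(e) give $\kappa\le0.816$ and $B_c\ge\frac38\kappa-0.104$. With $n_e=F_e-f_e$, the table gives
$$T_a\ge M_a(f_b)+\tfrac14n_b,\quad T_b\ge M_b(f_a)+\tfrac14n_a,\quad T_c\ge B_cU-\tfrac14(\kappa+n_a+n_b).$$
Therefore
$$T\ge\Pi-\big(\tfrac\kappa4-B_cU\big),\qquad \Pi=J_a+J_b+\tfrac32\big(\tfrac23-f_a\big)\big(\tfrac23-f_b\big).$$
If the product is nonnegative, then $\Pi\ge0.1$. Since $U\ge\kappa$, the subtracted bracket is at most $\kappa(0.354-\frac38\kappa)<0.1$.

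Otherwise, by symmetry, $f_a=\frac23+i$ and $f_b=\frac23-j$ with $i,j>0$ and $i+j\le\kappa$. Since $U\ge f_a$, the bracket is at most $0.07-iB_c$. Also $J_a\ge\max(0.05,\frac i2)$ and $J_b\ge\max(0.05,\frac j4)$.

- If $j\le\frac13$, then $\Pi\ge(1-3j)J_a+J_b\ge0.05(1-3j)+(0.15j+0.02)=0.07$.
- If $j>\frac13$, then $\Pi\ge\frac1{12}-\frac32(i-\frac16)(j-\frac13)$. This suffices when $i\le\frac16$. When $i>\frac16$, put $x=\kappa-\frac12\in[0,0.316]$. Then $T\ge\frac1{12}-\frac38x^2-0.07+\frac16(0.0835+\frac38x)>0$.

***Case 2: three edges, where $a$ is tight and neither other edge has its color.*** Here $f_b=f_c=0$ and $T_a\ge-\nu_a$. Also
$$T_b+T_c\ge M_b+M_c-\tfrac14(p_b+p_c)\ge0.82g_a\ge\nu_a .$$

***Case 3: three non-tight edges of distinct colors.*** Two members never occur. So $T$ is at least the sum of the three terms $(f_a+f_b)(M_c-p_c/4)$, and these are nonnegative.

***Case 4: $a,b$ have one color and $c$ is a non-tight edge of another.*** First suppose that neither $a$ nor $b$ is tight. Then
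$$\begin{aligned}T_c&\ge\gamma(I_c-1)+(\sigma-2\gamma)M_c-\tfrac14p_a(f_b-\gamma)-\tfrac14p_b(f_a-\gamma),\\ T_a&\ge f_b\big(M_a(p_c)+\tfrac34p_c\big)+f_c\big(M_a-\tfrac14p_b\big),\end{aligned}$$
and symmetrically for $T_b$. Put $\rho=\gamma/U$, with $\rho=0$ if $U=0$. Adding and using Lemma 3(a),
$$T\ge U\big\{X_c(\rho)+\rho\,\big(M_a(p_c)+M_b(p_c)\big)\big\}.$$
If $\rho\le\tau_c$, Lemma 3(b) finishes the case. Otherwise Lemma 1(4) gives $0.63<\tau_c<1$ and $\sigma<0.37$. Hence
$$M_a(p_c)+M_b(p_c)\ge(1-p_c)\big(1-\tfrac34\sigma\big)\ge0.72\big(1-\tfrac23\tau_c\big)\ge1-\tau_c .$$
Since $X_c(1)=I_c+w_c-1\ge\tau_c-1$, the expression in braces is nonnegative at $\rho=1$. It is also nonnegative at $\rho=0$, and it is affine in $\rho$.

Now suppose $a$ is tight, so that $f_c=0$, $U=1$ and $\gamma=f_b$. The same summation gives
$$T\ge\begin{cases}X_c(f_b)-\nu_a&\text{if $b$ is not tight,}\\ X_c(1)-(1-p_c)(\nu_a+\nu_b)&\text{if $b$ is tight.}\end{cases}$$
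We apply Lemma 3(c).

- If $y_c\ge0.69$, then $p_c=\frac23$ and $X_c\ge0.82d_c\ge\max(\nu_a,\nu_b)$.
- If $y_c<0.69$ and $f_b\le w_c$, then $b$ is not tight and $X_c(f_b)\ge\frac43d_c\ge\nu_a$.
- If $y_c<0.69$ and $f_b>w_c$, then $f_b+g_a+g_b=\Delta/0.38\le\tau_c\le w_c+d_c$. Hence $X_c(f_b)\ge\frac76(g_a+g_b)\ge\nu_a+\nu_b$.

***Case 5: $c$ is the only non-edge, and $y_c\ge0.22$.*** Here $p_c=\frac23$ and $B_c\ge\frac32$, so
$$T_c\ge\gamma\big(B_c-\tfrac52\big)+\tfrac13(\sigma-2\gamma).$$
Also $T_a\ge\frac23(\chi-\frac14)f_b-\frac13\nu_a(2-f_b)$, where $\chi$ indicates that $a$ and $b$ have the same color. The bound for $T_b$ is symmetric.

If the colors differ, then $\gamma=0$ and $T\ge\frac\sigma6-\frac23(\nu_a+\nu_b)$. This is nonnegative, because at most one edge is tight and in that event $\sigma=1$. If the colors agree and no edge is tight, then $T\ge\frac\sigma2-\gamma\ge0$.

If the colors agree and $a$ is tight, then
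$$T\ge f_b\big(B_c-\tfrac32-\tfrac13(\nu_a+\nu_b)\big)+\tfrac23(1-f_b).$$
For $f_b\le\frac89$ this is nonnegative, as $\nu_b=0$. For $f_b>\frac89$ we have $y_c\ge\Delta\ge0.22+0.38(g_a+g_b)$. Lemma 2(2) then gives $B_c-\frac32\ge\frac14(g_a+g_b)\ge\frac13(\nu_a+\nu_b)$.

***Case 6: $c$ is the only non-edge, and $y:=y_c<0.22$.*** Here $p_c=0$, so $T_a\ge F_bO_a$ and $T_b\ge F_aO_b$. Note that every edge has $F_e\le h(y_e)_+$.

If $a$ is tight, (1) gives $h(y_b)\le y/0.38-g_a<1$. So $b$ is not tight, and $T\ge6.87y-(\frac52+\nu_a)F_b\ge0$.

Assume now that neither edge is tight. Let $\hat U=\Pr[Y_a+Y_b\ge1]$ and $E_e=\frac74p_e-O_e$. The table gives
$$T\ge6.87y\hat U-\tfrac52\gamma-\Xi,\qquad \Xi=E_aF_b+E_bF_a .$$
With $H_e=h(y_e)$ and $\tau_0=(H_a+H_b-1)_+$, we claim that
$$\Xi\le\tfrac76\tau_0\hat U\le3.08\,y\hat U.\tag{4}$$
The second inequality follows from (1). For the first, let $H_a\ge H_b$. If $H_b<0$, then $F_b=0$ and $E_b\le0$. If $H_b\ge\frac12$, or if $0\le H_b\le H_a\le\frac12$, use Lemma 3(d).

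In the remaining case put $x=\min(H_a-\frac12,\frac12-H_b)$. Then $F_b\le\frac12-x$. Also $F_a\ge\frac13$, because $f_a+w_a\ge\frac12$. Lemma 3(d) gives
$$\Xi\le\tfrac76\tau_0F_b+\tfrac76x\big(\tfrac16-x\big)-0.01\le\tfrac76\tau_0\hat U,$$
which proves (4).

By (4) we are done if $\gamma=0$. So let $a,b$ have the same color, with $s_a\ge s_b>0.31$.

- Suppose $\Delta\ge0$, and put $x=y-\Delta$. By (1), $w_a+w_b\le x/0.38$. Since $E_e\le\frac76w_e$, we get $\Xi\le3.08x\hat U$. Lemma 1(1) gives $\hat U\ge1-x$ and $\gamma\le\Delta/0.38+x$. Thus
$$T\ge(3.79x+6.87\Delta)(1-x)-2.5x-6.58\Delta=1.29x+0.29\Delta-3.79x^2-6.87x\Delta .$$
This is nonnegative, as one sees by multiplying the linear terms by $4.5(x+\Delta)\le1$.
- Suppose $\Delta<0$ and $\tau_0=0$. Then $\Xi\le0$, and Lemma 1(2) gives $\gamma\le yU/0.4$. So $T\ge0$.
- Suppose $\Delta<0$ and $\tau_0>0$. By (4) and Lemma 1(2), it suffices to show $\hat U\ge0.66q$. That lemma gives this when $s_a+s_b\ge0.88$. Otherwise $q=f_b/s_b\le0.78$. Moreover $w_a+w_b\ge1-\sigma$, and $\gamma\le0.22f_b/0.31\le0.355\sigma$. By AM–GM,
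$$1-\hat U=(1-p_a)(1-p_b)(1-U)\le\tfrac19(2+\sigma)^2(1-0.645\sigma)\le0.48 .$$
So $\hat U\ge0.52\ge0.66q$.

***Case 7: $b$ and $c$ are non-edges.*** Every non-edge has $B_e\ge\frac94p_e$. If $a$ is an edge, then $T_b+T_c\ge\frac12F_a(p_b+p_c)$ and $T_a\ge-\nu_a(p_b+p_c)$. This suffices, since $\nu_a\le\frac14$ and $\nu_a>0$ only if $F_a=1$. If $a$ is a non-edge too, sum the three bounds $T_c\ge\frac98p_c(p_a+p_b)-\frac{11}8p_ap_b$. ∎

**The approximation ratio.**

**Theorem 1.** *For every fractional clustering $z$, Sampled Balls returns a clustering of expected cost at most $1.37\,\mathrm{cost}(z)$.*

*Proof.* We first show that a pair $e$ containing the pivot has expected surplus at least $\frac34\mathrm{Var}\,\xi_e$. We have $\mathrm{Var}\,\xi_e\le(1-f)(f+p/4)$. For a non-edge the expected surplus is $B-p\ge p$. For an edge it is at least
$$B-1+f=\tfrac34f(1-f)+(1-f)O+fI,$$
and the claim follows from Lemma 3(a) and (e).

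Let $V'$ be the uncovered set at some iteration. By this claim and Lemma 4, the total expected surplus of the iteration is at least
$$\frac{3}{4|V'|}\sum_{u\in V'}\mathrm{Var}\Big(\sum_{v\in V'\setminus\{u\}}\xi_{uv}\ \Big|\ \text{the pivot is }u\Big)\ge0 .$$
Each pair that survives Step 1 is decided in exactly one iteration. So the expected cost of these pairs is at most the sum of their budgets. Summing (2) over all pairs completes the proof. ∎

The cluster LP has integrality gap at least $4/3$ already for one color [7].

**Corollary 1.** *The integrality gap of the chromatic cluster LP lies between $4/3$ and $1.37$.*

## 4. SOLVING THE RELAXATION IN LINEAR TIME

We first set aside nearly perfect clusters. The remaining vertices have total degree $\mathcal O_\varepsilon(\mathrm{OPT})$ in expectation, so an additive approximation suffices for them.

For a color $l$, score a pair $+1$ if it is an edge of color $l$, $-1$ if it is a non-edge, and $0$ otherwise. Let $\mathrm{gain}_l(S)$ be the total score inside $S$, and $\mathrm{gain}_l(S,S')$ the total score between disjoint sets. Then
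$$\mathrm{cost}(z)=m-\sum z_{S,l}\,\mathrm{gain}_l(S).$$
If $\mathrm{gain}_l(S,S')\ge0$, at least half of the pairs between $S$ and $S'$ are edges. Write $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$.

Given $0<\varepsilon\le1$, put $\eta=1/\lceil222/\varepsilon\rceil$ and $\delta=\eta^4$. A component that is a monochromatic clique or a single vertex can be output as a cluster at no loss. We assume there are none.

### 4.1 Setting cores aside

Klodt et al. [13] show that color-blind pivoting, followed by giving each cluster its most frequent color, takes linear time and has expected cost at most $3\,\mathrm{OPT}$. Run it, and let $C_0$ be the resulting cost. Let $\mathrm{err}(v)$ count the pairs at $v$ that it pays for, and let $\mathrm{err}(P)=\sum_{v\in P}\mathrm{err}(v)$.

**Definition 2.** A cluster $P$ of this solution is *clean* if $\mathrm{err}(P)\le\eta^3|P|^2$. Its *core* is $K=\{v\in P:\mathrm{err}(v)\le\eta|P|\}$, with the color $l_K$ of $P$. Let $W$ be the set of vertices in no core.

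A clean cluster has $\mathrm{err}(P)\ge1$ by our assumption, so $|P|\ge\eta^{-3/2}$. Put $a_P=\mathrm{err}(P)/(\eta|P|)$. Then $|P\setminus K|\le a_P\le\eta^2|P|$, and at most $|K|a_P+\mathrm{err}(P)\le\frac32|K|a_P$ edges leave $K$. Hence, for any $A$ disjoint from $K$,
$$\mathrm{gain}_{l_K}(K,A)\ge0\ \Longrightarrow\ |A|\le3a_P<|K|\ \text{ and }\ \tfrac12|A|^2\le\tfrac92\eta\,\mathrm{err}(P).\tag{5}$$
A vertex $v$ of any cluster $P$ has $\deg(v)\le|P|+\mathrm{err}(v)$. It follows that $\mathrm{vol}(W)\le4\eta^{-3}C_0$.

For $v\in W$ let $o(v)=\max\{0,\max_K\mathrm{gain}_{l_K}(\{v\},K)\}\le\deg(v)$. All of these values can be found in linear time. For $S\subseteq W$ let $\mathrm{val}(S,l)=\mathrm{gain}_l(S)-o(S)$, where $o(S)=\sum_{v\in S}o(v)$. Let $\mathrm{val}^*$ be the largest total value of a family of disjoint colored subsets of $W$. Finally, let $\Gamma=o(W)+\sum_K\mathrm{gain}_{l_K}(K)$.

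**Lemma 5.** $m-\mathrm{OPT}\le\Gamma+\mathrm{val}^*+9\eta C_0$.

*Proof.* Fix an optimal clustering and a core $K$ of size $k$. If $K$ were a cluster of color $l_K$, each of its vertices would lie in at most $2\eta k$ paid pairs.

Some optimal cluster $A$ of color $l_K$ contains more than $\frac34k$ vertices of $K$. Otherwise each vertex of $K$ lies in at least $k/4-1-2\eta k\ge k/5$ paid pairs, and extracting $K$ lowers the cost.

Splitting $A\cap K$ off from $A$ does not help, so $|A\setminus K|\le4\eta k$. A vertex of $K\setminus A$ would pay at least $(\frac34-2\eta)k$, against at most $(\frac14+6\eta)k$ after moving to $A$. Therefore $K\subseteq A$.

Now (5) applies to $A\setminus K$. Applied to the smallest core in $A$, it shows that $A$ contains only one core. Thus the gain of $A$ is at most $\mathrm{gain}_{l_K}(K)+o(A\setminus K)+\frac92\eta\,\mathrm{err}(P)$. The optimal clusters without a core lie in $W$. Summing over all optimal clusters proves the lemma. ∎

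### 4.2 Local probes

Take a family attaining $\mathrm{val}^*$ and apply the following operations for as long as possible.

- Split a set along a cut of negative gain.
- Delete a vertex $v$ that has fewer than $\delta\deg(v)$ edges of its set's color inside the set.

The resulting family $\mathcal A$ has value at least $\mathrm{val}^*-\delta\,\mathrm{vol}(W)$. In each $A\in\mathcal A$, every cut has edge density at least $\frac12$. Moreover
$$|A|/3\le\deg(v)\le|A|/\delta\qquad(v\in A).\tag{6}$$
This family is used only in the analysis.

For $u\in W$ of degree $k$, let $N_u$ consist of $u$ and its neighbors of degree at most $3k/\delta$. Let $W_u$ consist of the vertices of $W$ with degree in $[\delta k/3,\,3k/\delta]$ that lie in $N_u$ or have at least $\delta^2k$ neighbors there. Counting the edges at $N_u$ shows that $|W_u|\le8k/\delta^3$. The set $W_u$ and its induced graph can be built in time $\mathrm{poly}(1/\delta)\,k^2$.

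**Lemma 6.** *If $u\in A\in\mathcal A$, then $|A\setminus W_u|\le2\delta|A|$. Also, for every $v\in W$, $\sum_{u:\,v\in W_u}1/\deg(u)\le87\delta^{-6}$.*

*Proof.* By (6), all of $A$ meets the degree conditions. Also $|A\cap N_u|\ge|A|/2$. Let $A'=A\setminus W_u$. A vertex of $A'$ has at most $\delta|A|+|A|/2-|A'|$ neighbors in $A\setminus A'$. By the cut density, the average is at least $(|A|-|A'|)/2$. Hence $|A'|\le2\delta|A|$.

If $v\in W_u$, then $\delta\deg(v)/3\le\deg(u)\le3\deg(v)/\delta$. Unless $u$ is $v$ or a neighbor of $v$, the two have at least $\delta^3\deg(v)/3$ common neighbors of degree at most $9\deg(v)/\delta^2$. Counting paths of length two leaves at most $29\deg(v)/\delta^5$ choices of $u$ in all. ∎

The next lemma is the standard sampling argument for dense problems [12, 15]. We include the proof because we need vertex prices.

**Lemma 7.** *Given $N$ vertices with prices $\pi$, a color $l$ and $\beta>0$, one can maximize the profit $\mathrm{gain}_l(S)-\pi(S)$ over subsets $S$, with expected additive error at most $\beta N^2$, in time $2^{\mathrm{poly}(1/\beta)}N^2$.*

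*Proof.* Split the vertices evenly into $k=\lceil1/\beta\rceil$ blocks. For each block, sample $j=\lceil4/\beta^2\rceil$ of the $N$ vertices independently and uniformly.

Imagine starting from an optimal set and revising one block at a time. A vertex of the block is included exactly when its gain toward the current set, estimated from the block's sample, exceeds its price. Each estimate has mean absolute error at most $N/\sqrt j$. Pairs within blocks cause a further total loss of at most $N^2/(2k)$. So the expected loss is at most $\beta N^2$.

The final set is determined by the $kj$ membership bits of the samples. Try all values of these bits and keep the best result. ∎

### 4.3 Building the fractional clustering

For a list $z$ of weighted colored subsets of $W$, let $\mathrm{load}(v)$ be the total weight of the entries containing $v$. Put $\Lambda=88\delta^{-6}$ and $\theta=\delta^4/(4\Lambda^2)$.

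**Algorithm 2: Local Probes**

1. Start with an empty list $z$ and repeat the following $\lceil\ln(1/\delta)/(\theta\delta^2)\rceil$ times.
   1. Set $\pi(v)=o(v)+2\delta^{-1}\deg(v)(\mathrm{load}(v)-1)_+$ for $v\in W$.
   2. Probe each $u\in W$ independently with probability $1/\deg(u)$. A probe takes the color of a random edge at $u$ and applies Lemma 7 to $W_u$ with $\beta=\delta^9/64$.
   3. Multiply all weights by $1-\theta\delta^2$. Append each set of positive profit found by a probe, with weight $\theta$.
2. For each $v\in W$, delete $v$ from one entry after another until $\mathrm{load}(v)\le1$.
3. Assign each $v$ with $o(v)>0$ to a core attaining $o(v)$. For each core $K$ and each $j=1,\dots,1/\delta$, append a set of color $l_K$ and weight $\delta$. It consists of $K$ and the vertices assigned to $K$ whose load after Step 2 is at most $1-j\delta$.
4. Raise all loads to 1 with singletons.

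**Proposition 1.** *Algorithm 2 returns a fractional clustering of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its expected running time and the expected size of its output are at most $2^{\mathrm{poly}(1/\varepsilon)}(n+m)$.*

*Proof.* The output is feasible by construction. Condition on the initial clustering, write $\Omega=\mathrm{vol}(W)$, and consider the concave function
$$\Psi(z)=\sum z_{S,l}\,\mathrm{val}(S,l)-\frac1\delta\sum_{v\in W}\deg(v)\,(\mathrm{load}(v)-1)_+^2 .$$
Its partial derivatives are the profits under $\pi$. The indicator vector $z^*$ of $\mathcal A$ satisfies $\mathrm{val}^*-\delta\Omega\le\Psi(z^*)\le\Omega$.

Consider one round and a set $A\in\mathcal A$. By (6), the expected number of probes that start in $A$ and choose its color is at least $\delta^2$. Prices are nonnegative. So by Lemmas 6 and 7, each such probe finds in expectation at least the profit of $A$ minus $3\delta|A|^2$. This loss is at most $9\delta\,\mathrm{vol}(A)$. Since only positive profits are kept, the appended sets have expected total profit at least
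$$\delta^2\big(\langle\nabla\Psi(z),z^*\rangle-9\delta\Omega\big).$$
By concavity, the expected first-order change of $\Psi$ is at least $\theta\delta^2(\Psi(z^*)-\Psi(z)-9\delta\Omega)$.

The number of probed $u$ with $v\in W_u$ is a sum of independent indicators. By Lemma 6 its $L^2$-norm is at most $\Lambda$. By induction, $\mathrm{load}(v)$ has $L^2$-norm at most $\Lambda/\delta^2$, so its change in one round has norm at most $2\theta\Lambda$. The expected second-order loss is therefore at most $4\theta^2\Lambda^2\Omega/\delta=\theta\delta^3\Omega$.

Hence the gap $\Psi(z^*)-\mathrm E\Psi(z)$ satisfies
$$\mathrm{gap}_{i+1}\le(1-\theta\delta^2)\,\mathrm{gap}_i+10\,\theta\delta^3\Omega .$$
After Step 1 it is at most $11\delta\Omega$.

At an overloaded vertex $v$, Step 2 loses value at most $\deg(v)(\mathrm{load}(v)-1+\theta)$. This is at most the penalty of $v$ in $\Psi$ plus $\delta\deg(v)$. So the list now has expected value at least $\mathrm{val}^*-13\delta\Omega$.

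In Step 3, a vertex $v$ gains at least $(1-\mathrm{load}(v)-\delta)\,o(v)$ from its core. By (5), pairs of assigned vertices lose at most $9\eta C_0$ in total. The expected total gain is thus at least $\Gamma+\mathrm{val}^*-14\delta\Omega-9\eta C_0$. Lemma 5 gives
$$\mathrm E\,\mathrm{cost}(z)\le\mathrm{OPT}+18\eta C_0+14\delta\Omega\le\mathrm{OPT}+74\eta C_0 .$$
The cost bound follows from $\mathrm EC_0\le3\,\mathrm{OPT}$.

A probe at $u$ contributes at most $2^{\mathrm{poly}(1/\varepsilon)}\deg(u)^2$ to the time and the size, and it occurs with probability $1/\deg(u)$. There are $\mathrm{poly}(1/\varepsilon)$ rounds. By (5), a core $K$ contributes $\mathcal O(|K|^2/\delta)$. Finally $\sum_K|K|^2=\mathcal O(m)$, because the cores are disjoint near-cliques. ∎

Running Algorithm 2 with accuracy $\varepsilon/1.37$ and then Algorithm 1 gives the main result.

**Theorem 2.** *For every $0<\varepsilon\le1$, there is a randomized algorithm for* CHROMATIC-CORRELATION-CLUSTERING *with expected cost at most $(1.37+\varepsilon)\,\mathrm{OPT}$ and expected running time $2^{\mathrm{poly}(1/\varepsilon)}(n+m)$.*

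## 5. RELATED WORK

**Chromatic correlation clustering.** After [6], Anava et al. [3] obtained the first constant ratios, including 4 by LP rounding. Klodt et al. [13] showed that the pivot algorithm of [2] achieves 3. LP-based pivoting then gave 2.5 [16] and 2.15 [10]. The chromatic cluster LP appears in Abbasi et al. [1], who obtain $2+\varepsilon$, and in Lee, Fan and Lee [14], who obtain $18/11+\varepsilon$. The latter is the closest earlier result.

**Correlation clustering.** For the uncolored problem [5], Cao et al. [7] introduced the cluster LP and analyzed cluster sampling together with pivoting through edge budgets. García-Soriano and Schohn [11] reached $1.3865+\varepsilon$. Azizeddin and Kipouridis [4] round the LP within $4/3$, and go slightly lower with an SDP. The last two analyses are computer-assisted and treat one color.

Our rounding takes the Poisson first phase and the shared threshold from [4]. It takes the variance charge from [11]. Both papers also admit non-neighbors of the pivot independently. What we add is the treatment of colors: the symmetric threshold that fixes the cluster's color, the guests on wrongly colored edges, and their weight $\frac12$ in the variance.

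**Solving cluster LPs.** Cao et al. [8] solve the uncolored LP in sublinear time by multiplicative weights, and Section 4 is in the same spirit. Cores are a version of the atoms of [7, 9], which were adapted to colors in [14]. The sets $W_u$ and the cut-density argument adapt the localization of [11].

## 6. CONCLUSIONS

We have replaced the degree-dependent guarantee of Chromatic Balls by $1.37+\varepsilon$, in linear time. The dependence on $\varepsilon$ is large, so the result is theoretical and we report no experiments. We do not reach the ratio $4/3$ known for one color. Whether the chromatic cluster LP has integrality gap exactly $4/3$ remains open.
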